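# EXACT SAMPLING OF SELF-AVOIDING WALKS AND DOMINATED FEYNMAN–KAC LAWS AT LINEAR COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact particle samplers for a Feynman–Kac law on paths of length $T$ use at least of order $T$ particles, so their cost is at least quadratic. We show that dominating potentials with short memory can bring the number of simulated transitions down to $O(T)$. The domination has to be accurate only on average, so hard constraints of infinite range are allowed. The algorithm joins two long samples by exchanging their ends with a short third one. A second proposal, which is almost always abandoned early, removes the bias. As an application, in every dimension $d\ge5$ we draw an exactly uniform self-avoiding walk of length $T$ on $\mathbb Z^d$ in expected time $O(T)$, using a number of random bits per step arbitrarily close to the entropy.

*Key words and phrases.* Exact simulation, Feynman–Kac laws, Dominating potentials, Self-avoiding walks.

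## 1. Introduction

Let $\xi_1,\dots,\xi_T$ be independent random variables, called letters, with values in measurable spaces $E_1,\dots,E_T$. An interval is a set $I=(a,b]=\{a+1,\dots,b\}$ contained in $[T]=(0,T]$. A word on $I$ is an element $x$ of $\prod_{k\in I}E_k$. We write $x_J$ for its restriction to $J\subset I$, and $\mathbb P_I$ for the law of $\xi_I$.

For each $I$, we fix a measurable set $\mathcal A_I$ of *admissible* words, such that
$$x\in\mathcal A_I,\ J\subset I\quad\Longrightarrow\quad x_J\in\mathcal A_J. \tag{1.1}$$
We set $Z_I=\mathbb P_I(\mathcal A_I)$, which we suppose positive, and $Z_\emptyset=1$. Our target is $\pi=\pi_{[T]}$, where
$$\pi_I=\mathbb P_I(\,\cdot\mid\mathcal A_I). \tag{1.2}$$
After conditioning each letter separately, we may suppose that words of length one are admissible.

Feynman–Kac laws have this form. Let a Markov chain $(X_k)$ be driven by independent variables $(U_k)$, and let the potentials $G_k$ take values in $[0,1]$. Then $G_k(X_k)$ is a function $G_{1,k}(U_1,\dots,U_k)$. Choose dominating potentials $G_{j,k}(U_j,\dots,U_k)$ with $G_{1,k}\le G_{2,k}\le\dots\le G_{k,k}\le1$. Set $\xi_k=(U_k,V_k)$, with independent uniform variables $V_k$. Call a word on $\{j,\dots,k\}$ admissible if $V_l\le G_{j,l}$ for $j\le l\le k$. Under $\pi$, the chain has the Feynman–Kac path law.

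Andrieu, Chopin, Doucet and Rubenthaler [ACDR16] use dominating potentials, branching particles and coupling from the past to sample such laws exactly. Their first example is the self-avoiding walk, which they dominate by forgetting the beginning of the path. In the plane, they observe a cost close to $T^{3.85}$. Lee, Doucet and Łatuszyński [LDL14] prove a bound $O(T^2)$ for another exact particle sampler, under a stability assumption. We ask whether the cost can be of the same order as the length of the output.

Exact samplers of linear cost are known when the influence of distant letters decays uniformly over all configurations [CFF02, FGY22, AJ22]. The self-avoiding walk has no such decay, since an arbitrarily old vertex can forbid the next step. Three methods are classical for this model:

- The pivot algorithm [MS93, Cli10] is a Markov chain method and is not exact.
- The chains of [BS85, RS00] take polynomial time for $d\ge5$. The length of the walk moves diffusively in them, which takes at least of order $T^2$ steps.
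- Dimerization [Suz68, Ale69] concatenates two independent walks and starts again if they meet. It is exact. For $d\ge5$, its cost is $T^{1+\log_2A_\infty+o(1)}$, where $A_\infty>1$ is the amplitude of Section 5.1.

Our general result, Theorem 4.4, is an exact sampler that draws $O(T)$ letters in expectation. Its hypotheses involve only averages. Its main consequence is Theorem 5.3: **for every $d\ge5$, a uniform self-avoiding walk of length $T$ can be drawn exactly in expected time $O(T)$.** Our hypotheses are not expected to hold for $d\le4$, and we prove nothing in those dimensions.

Dimerization loses a constant factor at every scale. We make the losses summable over the scales, in three steps. First, we postpone the long constraints near a junction. Second, we join the two halves by a measure-preserving exchange of tails, an operation familiar from [KM59, vdB93]. Third, we restore the mass that this exchange misses. Because of the first step, the missing mass is described by a rare event in a short window, which can be tested before any long word is drawn.

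Section 2 introduces relaxed laws and the hypotheses. Section 3 constructs the two proposals. Section 4 gives the algorithm and bounds its cost, and Section 5 treats two examples. Two technical lemmas are in the Appendix.

## 2. Densities of relaxed laws

### 2.1. Defects

A nonempty interval $J$ is a *defect* of $x$ if $x_J$ is not admissible while its restrictions to all smaller intervals are. A word is admissible if and only if it has no defect. We set
$$\beta_J=\frac{\mathbb P(J\text{ is a defect of }\xi)}{Z_J}.$$

**Hypothesis 1.** *There is an integer $A\ge1$ such that $Z_IZ_J\le AZ_{I\cup J}$ for all adjacent intervals $I,J$.*

**Hypothesis 2.** *There are $B<\infty$ and $\delta\in(0,1]$ such that, for all $k\in[T]$ and $m\ge1$,*
$$\sum_{J\ni k,\ |J|>m}\beta_J\le Bm^{-\delta}.$$

The first hypothesis is a stability condition of the kind used for particle methods. The second says that long defects are rare on average.

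### 2.2. Relaxed laws

Let $\mathcal R$ be a family of intervals of length at least two. We denote by $\mathcal A_I^{\mathcal R}$ the set of words on $I$ all of whose defects belong to $\mathcal R$. These sets satisfy (1.1). We define $Z_I^{\mathcal R}$ and $\pi_I^{\mathcal R}$ as in (1.2), and we set $\beta(\mathcal R)=\sum_{J\in\mathcal R}\beta_J$.

**Lemma 2.1.** *Under Hypothesis 1, $Z_I\le Z_I^{\mathcal R}\le e^{A^2\beta(\mathcal R)}Z_I$.*

*Proof.* The first inequality is clear. For $x\in\mathcal A_I^{\mathcal R}$, choose a maximal family of pairwise disjoint defects $J_1,\dots,J_p$. They belong to $\mathcal R$. The rest of $I$ consists of at most $p+1$ intervals, on each of which $x$ is admissible, by maximality.

Fix $J_1,\dots,J_p$. By independence and at most $2p$ uses of Hypothesis 1, the probability that they are defects and that the remaining intervals are admissible is at most $Z_I\prod_i(A^2\beta_{J_i})$. The sum over all choices is at most $Z_I\prod_{J\in\mathcal R}(1+A^2\beta_J)$. $\square$

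In particular, if $e^{A^2\beta(\mathcal R)}\le2$, then for adjacent $I,J$,
$$\frac{Z^{\mathcal R}_{I\cup J}}{Z_I^{\mathcal R}Z_J^{\mathcal R}}\ge\frac1{4A}. \tag{2.1}$$

### 2.3. Switches

Let $W$ be the union of $r+1$ consecutive blocks $P_0,\dots,P_r$ of length $m$, and let $u,v$ be words on $W$. The boundary $t=\max P_{i-1}$ between $P=P_{i-1}$ and $Q=P_i$ is a *switch* for $(u,v)$ if the four concatenations
$$u_Pu_Q,\qquad u_Pv_Q,\qquad v_Pu_Q,\qquad v_Pv_Q$$
are admissible. This depends only on the unordered pairs $\{u_P,v_P\}$ and $\{u_Q,v_Q\}$. So exchanging whole blocks between $u$ and $v$ does not change the set of switches.

**Hypothesis 3.** *There are $m_0$, $B'<\infty$ and $\theta<1$ such that, for every such $W$ with $m\ge m_0$, two independent words of law $\pi_W$ have no switch with probability at most $B'\theta^r$.*

The next lemma allows us to check this hypothesis from the numbers $Z_I$ alone.

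**Lemma 2.2.** *Two independent words of law $\pi_W$ have no switch with probability at most*
$$3^{-r}\Big(\frac{Z_{P_0}\cdots Z_{P_r}}{Z_W}\Big)^2.$$

*Proof.* First draw all the blocks of $u$ and $v$ independently, with laws $\pi_{P_i}$. Condition on the blocks up to $P=P_{i-1}$, and let $Q=P_i$. Let $N_u$ be the set of $w\in\mathcal A_Q$ such that $u_Pw$ is admissible, and define $N_v$ in the same way. Let $\alpha,\alpha',\sigma$ be the $\pi_Q$-measures of $N_u$, $N_v$, $N_u\cap N_v$. Then $\alpha+\alpha'\le1+\sigma$.

The boundary is a switch exactly when $u_Q$ and $v_Q$ both lie in $N_u\cap N_v$. So the conditional probability that $u_Pu_Q$ and $v_Pv_Q$ are admissible, but the boundary is not a switch, equals
$$\alpha\alpha'-\sigma^2\le\frac{(1+\sigma)^2}4-\sigma^2\le\frac13.$$
Hence $u$ and $v$ are both admissible and have no switch with probability at most $3^{-r}$. They are both admissible with probability $(Z_W/\prod_iZ_{P_i})^2$, and conditionally on this event they are independent with law $\pi_W$. $\square$

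## 3. Joining two words

### 3.1. The exchange map

Fix $I=(a,b]$ of length $n$, and positive integers $m,r$ such that $k=(r+1)m<\lfloor n/2\rfloor$. With $c=a+\lfloor n/2\rfloor$, we set
$$I_1=(a,c],\qquad I_2=(c,b],\qquad W_1=(c-k,c],\qquad W_2=(c,c+k],$$
$$W=W_1\cup W_2,\qquad O_i=I_i\setminus W_i.$$
Each $W_i$ is divided into $r+1$ blocks of length $m$.

Let $\mathcal R$ be a family of intervals of length greater than $m$. We want to draw from $\pi_I^{\mathcal R}$. We postpone the long constraints near the junction by setting
$$\mathcal R'=\mathcal R\cup\{J:\ |J|>m,\ J\cap W\ne\emptyset\}. \tag{3.1}$$
We write $\mathcal A'_J$, $Z'_J$, $\pi'_J$ for the objects relaxed by $\mathcal R'$. In this section, we suppose that $e^{A^2\beta(\mathcal R')}\le2$.

We introduce two sets of triples:

- $\mathcal X$ is the set of $(x_1,x_2,v)\in\mathcal A'_{I_1}\times\mathcal A'_{I_2}\times\mathcal A'_W$ such that $(x_i,v)$ has a switch in $W_i$ for $i=1,2$.
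- $\mathcal Y$ is the set of $(y,l_1,l_2)\in\mathcal A'_I\times\mathcal A'_{W_1}\times\mathcal A'_{W_2}$ such that $(y,l_i)$ has a switch in $W_i$ for $i=1,2$.

For a triple in $\mathcal X$, let $t_i$ be the first switch in $W_i$. We define $\Psi(x_1,x_2,v)=(y,l_1,l_2)$ by
$$y=(x_1)_{(a,t_1]}\;v_{(t_1,t_2]}\;(x_2)_{(t_2,b]},$$
$$l_1=v_{(c-k,t_1]}\;(x_1)_{(t_1,c]},\qquad l_2=(x_2)_{(c,t_2]}\;v_{(t_2,c+k]}.$$

**Lemma 3.1.** *The map $\Psi$ is a bijection from $\mathcal X$ to $\mathcal Y$. It sends the restriction of $\mathbb P_{I_1}\otimes\mathbb P_{I_2}\otimes\mathbb P_W$ to the restriction of $\mathbb P_I\otimes\mathbb P_{W_1}\otimes\mathbb P_{W_2}$.*

*Proof.* Let $J$ be a defect of $y$, $l_1$ or $l_2$. If $J$ contains neither $\{t_1,t_1+1\}$ nor $\{t_2,t_2+1\}$, it is a defect of $x_1$, $x_2$ or $v$, and so $J\in\mathcal R'$.

Suppose now that $J$ contains $\{t_i,t_i+1\}$. On $(t_i-m,t_i+m]$, the new word is one of the four admissible concatenations of the switch. So $J$ is not contained in this interval, which forces $|J|>m$. Since $J$ meets $W$, we again have $J\in\mathcal R'$.

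On $W_i$, the pair $(y,l_i)$ is obtained from $(x_i,v)$ by exchanging whole blocks, so it has the same switches. Thus $\Psi$ takes values in $\mathcal Y$, and $t_1,t_2$ can be read from the image. Conversely, start from any triple in $\mathcal Y$ and make the reverse exchanges at its first switches. The same argument gives a triple in $\mathcal X$, and the two maps are inverse to each other.

Finally, both triples carry two letters at each site of $W$ and one letter at each other site of $I$. Once $(t_1,t_2)$ is fixed, $\Psi$ only permutes letters at the same site. This preserves the product measure. $\square$

### 3.2. Proposal distributions

We set
$$p_i=\frac{Z'_{I_i}}{Z'_{O_i}Z'_{W_i}},\qquad K=(16A)^2.$$
To flip a coin of parameter $p_i$, draw words of laws $\pi'_{O_i}$ and $\pi'_{W_i}$, and test whether together they form a word of $\mathcal A'_{I_i}$. By (2.1), $p_i\ge1/(4A)$. Lemma 6.1 therefore provides a coin of parameter $1/(16Ap_i)$, using a bounded expected number of these flips.

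Each of the following procedures either fails or returns a word $y$ on $I$. All draws are independent.

**Exchange proposal.** Draw $x_1\sim\pi'_{I_1}$, $x_2\sim\pi'_{I_2}$ and $v\sim\pi'_W$. If $(x_1,x_2,v)\notin\mathcal X$, fail. Otherwise return the first component of $\Psi(x_1,x_2,v)$.

**Correction proposal.**

1. Draw $v\sim\pi'_W$, $l_1\sim\pi'_{W_1}$ and $l_2\sim\pi'_{W_2}$. If $(v,l_i)$ has a switch in $W_i$ for both $i=1$ and $i=2$, fail.
2. Flip coins of parameters $1/(16Ap_1)$ and $1/(16Ap_2)$. Unless both succeed, fail.
3. Draw $o_1\sim\pi'_{O_1}$ and $o_2\sim\pi'_{O_2}$, and return $y=o_1vo_2$.

Step 1 involves only short words.

### 3.3. Sum of the densities

Let $h(y)$ be the probability that $(y,l_i)$ has a switch in $W_i$ for both $i$, when $l_1\sim\pi'_{W_1}$ and $l_2\sim\pi'_{W_2}$ are independent. We set
$$\Gamma=\frac{Z'_{W_1}Z'_{W_2}}{Z'_{I_1}Z'_{I_2}Z'_W}.$$

**Proposition 3.2.** *On $\mathcal A'_I$, the outputs of the exchange and correction proposals have densities*
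$$\Gamma h(y)\qquad\text{and}\qquad\frac{\Gamma\,(1-h(y))}K$$
*with respect to $\mathbb P_I$. Moreover, $\Gamma\le4A/Z_I$.*

*Proof.* By Lemma 3.1, the triple produced by the exchange has the constant density $1/(Z'_{I_1}Z'_{I_2}Z'_W)$ on $\mathcal Y$. Integrating over $l_1$ and $l_2$ gives the first formula.

If $y\in\mathcal A'_I$, its restrictions to $O_1$, $W$, $O_2$ lie in $\mathcal A'_{O_1}$, $\mathcal A'_W$, $\mathcal A'_{O_2}$. So the density of the correction at $y$ is
$$\frac{1-h(y)}{Z'_{O_1}Z'_WZ'_{O_2}}\times\frac1{Kp_1p_2}=\frac{\Gamma\,(1-h(y))}K.$$
The bound on $\Gamma$ follows from (2.1) and $Z'_{I_1}Z'_{I_2}\ge Z_I$. $\square$

## 4. Algorithms

From now on, Hypotheses 1, 2 and 3 hold. The letter $C$ denotes numbers that depend only on the constants in these hypotheses, and on $d$ in Section 5.1. They do not depend on $T$ or on the threshold $n_0$ below. The algorithm is given the constants.

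### 4.1. Simulation of short words

Suppose that $e^{A^2\beta(\mathcal R)}\le2$. Dimerization draws from $\pi_J^{\mathcal R}$ as follows. If $|J|=1$, it draws a letter. Otherwise, it draws the two halves recursively and independently, until their concatenation belongs to $\mathcal A_J^{\mathcal R}$. This is exact by (1.1).

**Lemma 4.1.** *Let $\nu=\log_2(8A)$. On an interval of length $\ell$, dimerization uses at most $C\ell^\nu$ letters and tests in expectation.*

*Proof.* By (2.1), each invocation makes at most $4A$ attempts in expectation. So the expected number of invocations at depth $j$ is at most $(8A)^j$. The depth is at most $\lceil\log_2\ell\rceil$. $\square$

### 4.2. The recursion

After decreasing $\delta$, we may suppose that $1/\delta$ is an integer. We set $\gamma=1/\lceil3\nu+6\rceil$ and $\eta=\gamma\delta/2$. For an interval of length $n$, we use
$$m=\lceil n^\gamma\rceil,\qquad r=\lceil n^\eta\rceil,\qquad k=(r+1)m.$$
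Then $k\le6n^{3\gamma/2}$. Since $\nu\ge3$,
$$k\le6n^{1/10},\qquad k^{\nu+2}\le Cn^{1/2}. \tag{4.1}$$

**Algorithm 1.** Exact simulation: $\mathrm{Sample}(I,\mathcal R)$

> if $|I|<n_0$, return a word of law $\pi_I^{\mathcal R}$ drawn by dimerization
>
> define $\mathcal R'$ by (3.1), and repeat the following round:
>
> - with probability $1/(K+1)$, run the exchange proposal; otherwise, run the correction proposal
> - if the proposal returns $y$ and $y\in\mathcal A_I^{\mathcal R}$, return $y$

Inside the proposals and the coins, words on $W$, $W_1$, $W_2$ are drawn by dimerization. Words on $I_1$, $I_2$, $O_1$, $O_2$ are drawn by calling $\mathrm{Sample}(\cdot,\mathcal R')$. The initial call is $\mathrm{Sample}([T],\emptyset)$.

We take $n_0\ge21$ so large that $m\ge m_0$ and $k\le n/7$ for all $n\ge n_0$. A call of length $n\ge n_0$ then makes only subcalls whose lengths lie in $[n/3,2n/3]$.

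**Lemma 4.2.** *In every call of length $n\ge n_0$, the intervals of $\mathcal R$ have length greater than $m$, and $\beta(\mathcal R')\le Cn^{-\eta}$.*

*Proof.* The first claim holds because $m$ is nondecreasing in $n$. An interval of length greater than $m$ that meets $W$ contains one of the $2r+3$ points $c+jm$, $|j|\le r+1$. By Hypothesis 2, the intervals added in (3.1) have total weight at most
$$(2r+3)Bm^{-\delta}\le7Bn^{-\eta}.$$
The $j$-th ancestor of the call has length at least $(3/2)^jn$. We sum the resulting geometric series. $\square$

We increase $n_0$ so that $e^{A^2\beta(\mathcal R')}\le2$ in every such call. Then Section 3 and Lemma 4.1 apply throughout the recursion.

### 4.3. Complexity of the algorithm

**Lemma 4.3.** *In a call of length $n\ge n_0$, suppose that the subcalls are exact. Each of the following events has probability at most $Cn^{-\eta}$:*

1. *the exchange proposal fails;*
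2. *the exchange proposal returns a word outside $\mathcal A_I$;*
3. *the correction proposal goes beyond its first step.*

*Proof.* Let $x_i\sim\pi'_{I_i}$. Its restriction to $W_i$ lies in $\mathcal A'_{W_i}$. With respect to $\mathbb P_{W_i}$, this restriction has density at most
$$\frac{Z'_{O_i}}{Z'_{I_i}}\le\frac{2Z_{O_i}}{Z_{I_i}}\le\frac{2A}{Z_{W_i}}.$$
The same bound holds for the restriction of $v\sim\pi'_W$, and for $l_i\sim\pi'_{W_i}$.

Consider two independent words on $W_i$ with this property. We separate the case where both are admissible from the case where one is not. By Hypothesis 3, the probability that they have no switch is at most
$$4A^2\Big(B'\theta^r+\big(Z'_{W_i}/Z_{W_i}\big)^2-1\Big).$$
By Lemmas 2.1 and 4.2, and since $r\ge n^\eta$, this is at most $Cn^{-\eta}$. This proves (1) and (3).

By Proposition 3.2, the probability in (2) is at most
$$\Gamma\,(Z'_I-Z_I)\le4A\big(e^{A^2\beta(\mathcal R')}-1\big)\le Cn^{-\eta}.\qquad\square$$

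We increase $n_0$ once more, so that the probabilities in (1) and (2) add up to at most $1/2$.

**Theorem 4.4.** *Under Hypotheses 1, 2 and 3, Algorithm 1 stops almost surely and returns a word of law exactly $\pi$. It draws $O(T)$ letters in expectation. The words that it tests have expected total length $O(T\log T)$. The implied constants depend only on $n_0$ and on the constants in the hypotheses.*

*Proof.* We show by induction on $n=|I|$ that every call stops and returns a word of law $\pi_I^{\mathcal R}$. This is true for $n<n_0$. For $n\ge n_0$, the subcalls are exact by induction. Since $\mathcal A_I^{\mathcal R}\subset\mathcal A'_I$, Proposition 3.2 shows that a round returns $y\in\mathcal A_I^{\mathcal R}$ with density
$$\frac1{K+1}\,\Gamma h(y)+\frac K{K+1}\cdot\frac{\Gamma\,(1-h(y))}K=\frac\Gamma{K+1}.$$
This is a positive constant. The rounds are independent and identically distributed, so the first word returned has law $\pi_I^{\mathcal R}$.

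We turn to the cost. Since $\mathcal A_I\subset\mathcal A_I^{\mathcal R}$, points (1) and (2) of Lemma 4.3 show that the expected number of rounds is at most $(K+1)(1+Cn^{-\eta})$.

An exchange proposal makes two subcalls, of total length $n$. A correction proposal makes no subcall unless it passes its first step. In that case, it makes a bounded expected number of subcalls, by Lemma 6.1. By point (3), the subcalls of one round have expected total length at most $n/(K+1)+Cn^{1-\eta}$. Wald's identity gives
$$\mathbb E\big(\text{total length of the subcalls of a call of length }n\big)\le(1+Cn^{-\eta})\,n. \tag{4.2}$$

Outside its subcalls, a call runs a bounded expected number of dimerizations, on intervals of length at most $2k$. By Lemma 4.1 and (4.1), it draws at most $Cn^{1/2}$ letters and tests words of total length at most $Cn$, in expectation. Calls of length less than $n_0$ have bounded expected cost. We conclude by Lemma 6.2, with $g(n)=Cn^{-1/2}$ for the letters and $g(n)=C$ for the tests. $\square$

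## 5. Examples

### 5.1. Self-avoiding walks in $\mathbb Z^d$, $d\ge5$

#### 5.1.1. Description of the model

The letters are uniform on the $2d$ unit vectors. A word is admissible if the walk with these increments is self-avoiding.

Let $c_n$ be the number of self-avoiding walks of length $n$ from the origin, and let $c_n(x)$ be the number that end at $x$. Then $Z_I=c_{|I|}(2d)^{-|I|}$. By submultiplicativity, $\mu=\lim c_n^{1/n}$ exists and $c_n\ge\mu^n$. We use the following results of Hara and Slade.

**Theorem 5.1** ([HS92a, HS92b]; see also [MS93, Chapter 6]). *Let $d\ge5$.*

1. *The sequence $c_n\mu^{-n}$ has a finite positive limit $A_\infty$.*
2. *For every $0\le\alpha<(d-2)/2$, $\ \sup_x\sum_nn^\alpha c_n(x)\mu^{-n}<\infty$.*
3. *The critical bubble $\mathsf B=\sum_x\big(\sum_nc_n(x)\mu^{-n}\big)^2$ satisfies $\mathsf B-1\le0.493$.*

From (3), we need only $\mathsf B<\sqrt3$. We set $A_1=\sup_nc_n\mu^{-n}$.

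#### 5.1.2. Checking the hypotheses

**Lemma 5.2.** *Hypotheses 1, 2 and 3 hold, with constants that depend only on $d$.*

*Proof.* We have $c_ic_j\le A_1^2\mu^{i+j}\le A_1^2c_{i+j}$, which gives Hypothesis 1.

On a defect of length $\ell$, the first $\ell-1$ steps form a self-avoiding walk that ends next to its starting point, and the last step closes it. So $\beta_J\le2d\,c_{\ell-1}(e_1)\mu^{-\ell}$, where $e_1$ is a unit vector. At most $\ell$ intervals of length $\ell$ contain a given point. Theorem 5.1(2) with $\alpha=5/4$ gives Hypothesis 2 with $\delta=1/4$.

For Hypothesis 3, we first recall the standard bound $A_\infty\le\mathsf B$. Take two self-avoiding walks from the origin. Cut both at the last vertex $x$ of the second walk that lies on the first. The two initial parts go from $0$ to $x$. The two final parts meet only at $x$, so they form a self-avoiding walk with a marked vertex. Hence, for $0<z<1/\mu$,
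$$\Big(\sum_nc_nz^n\Big)^2\le\mathsf B\sum_n(n+1)c_nz^n.$$
Multiplying by $(1-\mu z)^2$ and letting $z\uparrow1/\mu$ gives $A_\infty^2\le\mathsf BA_\infty$.

Thus there are $A_2<\sqrt3$ and $m_0$ such that $c_m\le A_2\mu^m$ for $m\ge m_0$. For such $m$, we have $c_m^{r+1}/c_{(r+1)m}\le A_2^{r+1}$. By Lemma 2.2, the probability of no switch is at most $3(A_2^2/3)^r$. $\square$

#### 5.1.3. Complexity of the algorithm

We now count every operation, including the tests of self-avoidance. The machine has random access to registers of $O(\log T)$ bits, and a source of fair bits.

**Theorem 5.3.** *Let $d\ge5$ and $\varepsilon>0$. There is an algorithm that, given $T$, returns an exactly uniform self-avoiding walk of length $T$ on $\mathbb Z^d$ in expected time $O(T)$. It uses at most*
$$(\log_2\mu+\varepsilon)\,T+O(1)$$
*fair bits in expectation. The implied constants depend only on $d$ and $\varepsilon$.*

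Every exact sampler uses at least $\log_2c_T\ge T\log_2\mu$ fair bits in expectation [KY76].

*Proof.* We use Algorithm 1, which is exact by Lemma 5.2 and Theorem 4.4. We first show that, for some $\zeta>0$, a call of length $n\ge n_0$ spends expected time at most $Cn^{1-\zeta}$ outside its subcalls.

*Storage.* All long words are kept in one array indexed by $[T]$. A call on $I$ writes its output on $I$. It also records the sum of the steps over each dyadic interval contained in $I$, as in [Cli10]. Short auxiliary words are stored separately.

Joining two words changes only the letters in $W$. So only the dyadic intervals in $I$ that meet $W$ need new sums, which takes $O(k+\log n)$ operations. For a candidate $y$ on $I=(a,b]$, any position $S_i=y_{a+1}+\dots+y_i$ can then be found in $O(\log n)$ operations.

*Short words.* A subinterval of $W$ belongs to $\mathcal R'$ if and only if it is longer than $m$. So each test inside $W$, and each search for switches, takes $O(k^2)$ operations. By Lemma 4.1 and (4.1), the short words cost $O(n^{1/2})$ in expectation.

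*The full test.* Sort the positions to find, for each $j$, the last time $i(j)<j$ at which $S_j$ was visited, if there is one. The defects are the intervals $(i(j),j]$ such that $i(j)$ exceeds every $i(j')$ with $j'<j$.

To decide whether a defect belongs to $\mathcal R$ or $\mathcal R'$, we inspect the windows of the call and of its ancestors. Ancestors of length at least $n^{1/\gamma}$ add only intervals longer than $n$, so only $O(\log n)$ ancestors matter. The full test therefore costs $O(n\log n)$.

We use it for all long words in the correction proposal, including those in the coins. By Lemma 4.3(3), this costs $O(n^{1-\eta}\log n)$ in expectation.

*The quick test.* A word $y$ returned by the exchange belongs to $\mathcal A'_I$. So it belongs to $\mathcal A_I^{\mathcal R}$ as soon as none of its defects meets $W$.

Let $s=\lceil n^{1/(10d)}\rceil$. Mark the times $a,a+s,a+2s,\dots$ up to $b$. The cell of a mark $g$ consists of the times $g,\dots,\min(g+s-1,b)$. Partition $\mathbb Z^d$ into cubes of side $2s$. We call a pair of marks $(g,g')$ *close* if
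$$g<c+k,\qquad g'>c-k-s,$$
and $S_g$, $S_{g'}$ lie in cubes whose indices differ by at most one in each coordinate.

If a defect $(i,j]$ meets $W$, then $i<c+k$, $j>c-k$ and $S_i=S_j$. The marks of the cells of $i$ and $j$ then form a close pair.

The quick test computes the marked positions and sorts those with $g'>c-k-s$ by cube. It then lists the close pairs and searches their two cells for distinct times with equal positions. If it finds such times, or more than $n^{1/2}$ close pairs, it stops and runs the full test. Otherwise it accepts $y$. Apart from the full test, its cost is
$$O\big((n/s)\log n+n^{1/2}(s^2+\log n)\big).$$

It remains to show that the full test is rarely needed. Under $\pi_I$, for $g'-g=\ell\ge1$,
$$\pi_I(S_{g'}-S_g=x)\le\frac{c_{g-a}\,c_\ell(x)\,c_{b-g'}}{c_n}\le A_1^2\,c_\ell(x)\mu^{-\ell}.$$
Among the pairs that satisfy the two time conditions, at most $(2k+s)^2$ have $g'\le g$, and at most $\ell+2k+s$ have $g'-g=\ell$. A close pair satisfies $\|S_{g'}-S_g\|_\infty<4s$. By Theorem 5.1(2) with $\alpha=1$, and by (4.1), the expected number of close pairs under $\pi_I$ is at most
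$$(2k+s)^2+C(k+s)s^d\le Cn^{1/5}.$$

On $\mathcal A_I$, the law of the exchange output is at most $4A\pi_I$, by Proposition 3.2. By Markov's inequality and Lemma 4.3(2), an exchange proposal leads to the full test with probability at most $C(n^{-3/10}+n^{-\eta})$.

The expected number of rounds is bounded. We have therefore proved the bound $Cn^{1-\zeta}$, with $\zeta=\frac12\min(\eta,\frac1{10d})$. Lemma 6.2 gives expected time $O(T)$.

*Random bits.* In a call of length $n<n_0$, we replace dimerization by listing $\mathcal A_I^{\mathcal R}$ and choosing a uniform element. This takes bounded expected time for fixed $n_0$. The list has at most $2A_1\mu^n$ elements, and a uniform choice among $N$ elements needs at most $\log_2N+2$ fair bits in expectation [KY76].

If $T\ge n_0$, these calls have length at least $n_0/3$. They therefore use at most $\log_2\mu+C/n_0$ bits per step. By Lemma 6.2, the whole algorithm uses at most
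$$e^{Cn_0^{-\eta}}\big(\log_2\mu+Cn_0^{-1}+Cn_0^{-\zeta}\big)\,T$$
bits in expectation. We take $n_0$ large enough. $\square$

### 5.2. Square-free words

This example is not homogeneous in time, and the hypotheses can be checked by hand. Let each $E_k$ be an arbitrary finite set of at least six symbols, with the uniform law. A word is admissible if it has no factor $ww$ with $w$ nonempty.

**Proposition 5.4.** *A uniform admissible word of length $T$ can be drawn exactly using $O(T)$ random letters in expectation, uniformly in the sets $E_k$.*

*Proof.* We use counting arguments in the manner of [Ros20, BR24]. Let $s_I=\#\mathcal A_I$ and $\rho=3+\sqrt3$, so that $6-\rho/(\rho-1)=\rho$.

We claim that $s_I\ge\rho s_{I'}$ whenever $I'$ is $I$ without one of its endpoints. We argue by induction on $|I|$. An inadmissible extension of a word of $\mathcal A_{I'}$ has a square at the new end. If this square has period $\ell$, the extension is determined by the admissible word obtained by erasing $\ell$ letters at that end. Hence
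$$s_I\ge6s_{I'}-s_{I'}\sum_{\ell\ge1}\rho^{1-\ell}=\rho s_{I'}.$$

Now concatenate two uniform admissible words on adjacent intervals. A square of period $\ell$ can straddle the junction in $2\ell-1$ positions. One of its halves consists of a suffix of the first word and a prefix of the second, one of which may be empty. This half is determined by the other half. By the claim, each position has probability at most $\rho^{-\ell}$. So the concatenation is inadmissible with probability at most
$$\sum_{\ell\ge1}(2\ell-1)\rho^{-\ell}=16-9\sqrt3.$$
Since $1/(9\sqrt3-15)<1.7$, we obtain $Z_IZ_J\le1.7\,Z_{I\cup J}$. This gives Hypothesis 1 and, by Lemma 2.2, Hypothesis 3 with $\theta=1.7^2/3$.

A defect of length $2\ell$ is a square determined by its first half, which is admissible. So $\beta_J\le\rho^{-\ell}$, and Hypothesis 2 holds. We apply Theorem 4.4. $\square$

## 6. Appendix

### 6.1. A reciprocal coin

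The existence of the following coin is known [LDL14, Section 3.3]. We include a construction, adapted from Huber's [Hub16], whose auxiliary probabilities are all rational.

**Lemma 6.1.** *Let $\epsilon>0$ be rational. Given a coin of unknown parameter $p\ge4\epsilon$, one can flip a coin of parameter $\epsilon/p$. The expected numbers of flips, fair bits and operations are bounded in terms of $\epsilon$ alone.*

*Proof.* Set $\epsilon_j=2\epsilon j/(j+1)$, so that $\epsilon_1=\epsilon$ and $\epsilon_j\le p/2$. We start at stage $j=1$, with a counter $i=1$.

At stage $j$, we repeatedly choose, with equal probabilities, the $p$-coin or an $\epsilon_j$-coin, and flip it. A success of the first increases $i$ by one. A success of the second decreases $i$ by one. If $i$ reaches $0$, we return $1$. If $i$ reaches $(j+1)^2$, we move to stage $j+1$ with probability
$$\Big(\frac{\epsilon_j}{\epsilon_{j+1}}\Big)^{i}=\Big(1-\frac1{(j+1)^2}\Big)^{(j+1)^2}\le e^{-1},$$
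and we return $0$ otherwise.

Each move of the counter takes at most $2/p$ flips in expectation and has mean at least $1/3$. So stage $j$ uses at most $6(j+1)^2/p$ flips in expectation. It is reached with probability at most $e^{1-j}$. The rational coins of stage $j$ can be produced from fair bits in expected time polynomial in $j$. This proves the bounds on the cost.

Consider the process equal to $(\epsilon_j/p)^i$ before the end, and to the output afterwards. It is a martingale with values in $[0,1]$, and it starts at $\epsilon/p$. So the output has mean $\epsilon/p$. $\square$

### 6.2. Summing over the scales

**Lemma 6.2.** *Consider a nonnegative additive measure of cost for Algorithm 1, and suppose that (4.2) holds. Suppose that calls of length $n<n_0$ have expected cost at most $\kappa_0n$. Suppose that longer calls have expected cost at most $ng(n)$ outside their subcalls, where $g$ is nonincreasing. With $n_j=(3/2)^jn_0$, the expected total cost is at most*
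$$e^{Cn_0^{-\eta}}\Big(\kappa_0+\sum_{j\ge0:\ n_j\le T}g(n_j)\Big)\,T.$$

*Proof.* Define $\kappa_{j+1}=(1+Cn_j^{-\eta})\kappa_j+g(n_j)$, with the constant of (4.2). We show by induction that every call of length $n<n_j$ has expected cost at most $\kappa_jn$.

A call of length $n\in[n_j,n_{j+1})$ makes subcalls of length less than $n_j$. Each subcall uses fresh randomness, and the decision to make it depends only on the past. So their expected total cost is at most $\kappa_j$ times their expected total length. By (4.2), the call has expected cost at most $\kappa_{j+1}n$.

We solve the recurrence using $\sum_jn_j^{-\eta}\le Cn_0^{-\eta}$. $\square$
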